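# NESTOR: The Exact Cost of Weak Hardware in Byzantine-Resilient Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Devices that cannot hold a full model can still help train it by working on sub-models, at the price of biased gradients. For this setting, with Byzantine workers and heterogeneous data, Boubouh, Boussetta, Guerraoui and Maurer bounded the asymptotic error of their algorithm ARGO, provided the devices are fast enough. We determine the best error that any algorithm can guarantee, including the constant, for every profile of masking biases and every Byzantine minority. The result holds for equally weighted workers, under either a common bound on data bias or $(G,B)$-dissimilarity. The optimum is attained by NESTOR, a mixture of trimmed means over nested groups of devices, which needs no condition on speed. One consequence is a sharp hardware threshold: under $(0,B)$-dissimilarity, with $f$ Byzantine workers out of $n$, exact learning is possible if and only if more than $2f+(n-f)B^2/(1+B^2)$ devices have unbiased masks. For smooth losses, we also express the optimal error, up to constants, directly in terms of sub-model sizes.

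*Keywords:* Distributed learning, Sub-model training, Byzantine resilience, Minimax error

## 1. Introduction

Modern models often exceed the capacity of the devices that hold the training data. A common remedy is to let each device differentiate a masked copy of the model. This gives the server a new problem. A report may be unusual because its sender has unusual data, because its sub-model is small, or because it is lying. Each explanation calls for a different response.

Boubouh et al. [1] analyze the three effects together. Their main theorem states that if $\Delta V<1$, then ARGO eventually outputs $w$ with

$$\mathbb E\|\nabla\mathcal L(w)\|^2\le \frac{d\,\Delta U}{\beta(1-\Delta V)}.\tag{1}$$

Here $d$ is the dimension, $\beta$ bounds from below the expected number of updated coordinates, and $\Delta$ is a robustness coefficient. The quantity $U$ collects noise, data bias and masking bias, and $V$ depends on the computation rates. The bound leaves a question open: how much of this error is forced by the hardware?

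We answer it with NESTOR (*NESted Trimming for Optimal Resilience*) and a matching lower bound. The factor $d/\beta$, the noise terms and the condition $\Delta V<1$ can all be removed. What remains is an explicit function of the masking biases, in which the $2f$ best devices do not appear. No algorithm can improve on it, even with unlimited time and free choice of sub-models.

## 2. Related Work

One line of work studies Byzantine resilience with unbiased local gradients [3, 4, 5, 7]. Under $(G,B)$-dissimilarity, Allouah et al. [6] prove a lower bound of order $fG^2/(n-(2+B^2)f)$ on the squared error. Ruan et al. [8] give tight orders for robust SGD with a given robustness coefficient. Extensions cover sparsified messages [9], partial participation [10] and asynchrony [11]. In these works, every worker evaluates the full model.

A second line studies masked training without adversaries [12, 13, 14, 15]. It bounds the residual error of particular algorithms. Shulgin and Richtárik [14] characterize this error for independent subnetwork training on quadratics.

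The closest works are [1] and its conference version [2], which combine partial computation with Byzantine workers. They give no lower bound valid for all algorithms. To our knowledge, the optimal dependence on a profile of unequal masking biases was not known, even in order of magnitude.

We borrow several tools. Comparing a trimmed mean with averages of correct values is classical [3, 16]. Aggregating information from many rounds appears in [4, 10]. Our lower bounds extend the two-execution arguments of [5, 6], including the unequal curvatures used in [6]. Weights that decrease linearly to zero with a bias bound go back to Sacks and Ylvisaker [17], and arise for unequal corruption rates in [18]. Theorem 4 also uses centered clipping [4], a majority-ball center [19], Maurey's sampling [20], and the idea of cancelling bias through higher smoothness [21].

## 3. Preliminaries

A trusted server coordinates $n$ workers. A fixed, unknown set of at most $f<n/2$ workers is Byzantine, and the others form the set $\mathcal C$. We write $h=n-f$ and $m=n-2f$. Worker $i$ holds a finite dataset $\mathcal S_i$, and

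$$\mathcal L_i(w)=\mathbb E_{x\sim\mathcal S_i}\,\ell(w,x),\qquad \mathcal L=\frac1{|\mathcal C|}\sum_{i\in\mathcal C}\mathcal L_i,\qquad w\in\mathbb R^d.$$

This is the objective of [1] when the datasets have equal sizes. Proposition 1 covers unequal sizes.

### 3.1. Device heterogeneity

Worker $i$ has a capacity $b_i\in[d]$. In [1], it is determined by the worker's computation rate and the server's waiting time.

The loss is a black box. A query by worker $i$ consists of a point $x\in\mathcal S_i$, a set $\mathcal B\subseteq[d]$ with $|\mathcal B|\le b_i$, and a vector $z$ supported in $\mathcal B$. It returns $\ell(z,x)$ and $\partial_j\ell(z,x)$ for $j\in\mathcal B$. An *algorithm* is any randomized protocol that accesses the losses through such queries and through the masks defined next.

### 3.2. Masking schemes

The following is the controlled masking of [1], with a bias that may depend on the worker.

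**Definition 1.** A mask for worker $i$ maps $w$ to a random pair $(\mathcal B,z)$, where $|\mathcal B|=b_i$, $z$ is supported in $\mathcal B$, and $\Pr(j\in\mathcal B)=b_i/d$ for all $j$. It has bias $\epsilon_i$ if, for all $w$, $j$ and $x\in\mathcal S_i$,

$$\big|\mathbb E[\partial_j\ell(z,x)\mid j\in\mathcal B]-\partial_j\ell(w,x)\big|\le\frac{\epsilon_i}{\sqrt d},$$

$$\operatorname{Var}[\partial_j\ell(z,x)\mid j\in\mathcal B]\le M'+Q'\,\partial_j\ell(w,x)^2 .$$

A mask may alter the active weights, for example by rescaling them. It is *plain* if $\mathcal B$ is uniform and $z$ agrees with $w$ on $\mathcal B$.

Each correct worker has a mask of bias $\epsilon_i$, with $\epsilon_i=0$ if $b_i=d$. The server knows these bounds. We number the workers so that $\epsilon_1\le\dots\le\epsilon_n$, and set

$$\bar\epsilon_l=\frac1l\sum_{i=2f+1}^{2f+l}\epsilon_i,\qquad l\in[m].$$

### 3.3. Robust aggregation

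**Definition 2.** For $y\in\mathbb R^n$ and $l\in[m]$, let $\mathrm{TM}_l(y)$ be the mean of $y_1,\dots,y_{2f+l}$ after removing the $f$ largest and the $f$ smallest of them. For a probability vector $\alpha\in\mathbb R^m$, the *nested trimmed mean* is $\mathrm{NTM}_\alpha=\sum_l\alpha_l\mathrm{TM}_l$.

Three numbers describe this rule:

$$\epsilon_\alpha=\sum_l\alpha_l\bar\epsilon_l,\qquad \eta_\alpha=\sum_l\alpha_l\min\Big\{1,\frac{h-l}{l}\Big\},\qquad \kappa_\alpha=\sum_{l,l'}\alpha_l\alpha_{l'}\Big(\frac{h}{\max\{l,l'\}}-1\Big).$$

For a family $u=(u_i)_{i\in\mathcal C}$, let $\bar u$ be its mean and $\operatorname{rms}(u)=(|\mathcal C|^{-1}\sum_i\|u_i\|^2)^{1/2}$.

**Lemma 1.** *Suppose that $y_i=g+e_i+u_i+\xi_i$ for $i\in\mathcal C$, where $|e_i|\le\epsilon_i/\sqrt d$ and $\bar u=0$. Whatever the other entries of $y$ are,*

$$|\mathrm{NTM}_\alpha(y)-g|\le\frac{\epsilon_\alpha}{\sqrt d}+\min\Big\{\eta_\alpha\max_i|u_i|,\ \sqrt{\kappa_\alpha}\operatorname{rms}(u)\Big\}+|\bar\xi|+\sqrt{\kappa_\alpha}\operatorname{rms}(\xi).$$

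*Proof.* The rule is odd, so it suffices to bound it from above. Let $o=|\mathcal C|-h\ge0$, so that there are $f-o$ Byzantine workers.

Fix $l$ and consider the first $2f+l$ entries. For $p\in[l]$, the $f+p$ largest include at least $o+p$ correct ones. Hence the $(f+p)$-th largest entry is at most the $(o+p)$-th largest correct entry. Averaging over $p$ gives

$$\mathrm{TM}_l(y)\le\frac1{|S_l|}\sum_{i\in S_l}y_i,\tag{2}$$

where $S_l\subseteq\mathcal C\cap[2f+l]$ indexes the $l+o$ largest correct entries. Therefore $\mathrm{NTM}_\alpha(y)\le\langle a,y\rangle$, where $a=\sum_l\alpha_l\mathbf 1_{S_l}/|S_l|$ is a probability vector on $\mathcal C$.

The set $S_l$ has at least $l$ elements, all in $[2f+l]$. The mean of $\epsilon_i$ over it is thus at most $\bar\epsilon_l$, so $\langle a,e\rangle\le\epsilon_\alpha/\sqrt d$.

The sum of $u_i$ over $S_l$ is minus the sum over the remaining $h-l$ correct workers. Hence $\langle a,u\rangle\le\eta_\alpha\max_i|u_i|$.

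Finally, since $(h+o)/(l+o)\le h/l$,

$$|\mathcal C|\,\|a\|^2\le\sum_{l,l'}\alpha_l\alpha_{l'}\frac{h+o}{\max\{l,l'\}+o}\le1+\kappa_\alpha .$$

By Cauchy–Schwarz, $|\langle a,v\rangle-\bar v|\le\sqrt{\kappa_\alpha}\operatorname{rms}(v)$ for every $v\in\mathbb R^{\mathcal C}$. Apply this to $u$ and to $\xi$. □

### 3.4. Assumptions

**Assumption 1** (Smoothness). $\nabla\mathcal L$ is $L$-Lipschitz, and $\mathcal L^*=\inf\mathcal L>-\infty$.

The coordinate-wise condition of [1] gives $L=(\sum_jL_j^2)^{1/2}$. Only Theorem 1 requires the next assumption.

**Assumption 2** (Strong convexity). $\mathcal L$ is $\mu$-strongly convex.

For the data, we assume one of two conditions. The first is that of [1] with a common bound. The second is that of [6, 8, 9, 10].

**Assumption 3** (Bounded bias). $|\partial_j\mathcal L_i(w)-\partial_j\mathcal L(w)|\le\delta/\sqrt d$ for all $w$, $j$ and $i\in\mathcal C$.

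**Assumption 3′** (Dissimilarity). For all $w$,
$$\frac1{|\mathcal C|}\sum_{i\in\mathcal C}\|\nabla\mathcal L_i(w)-\nabla\mathcal L(w)\|^2\le G^2+B^2\|\nabla\mathcal L(w)\|^2.$$

Under Assumption 3 we set $(G,B)=(\delta,0)$, so that this inequality holds in both cases.

**Assumption 4** (Variance). $\operatorname{Var}_{x\sim\mathcal S_i}[\partial_j\ell(w,x)]\le M+Q\,\partial_j\mathcal L(w)^2$ for all $w$, $j$ and $i\in\mathcal C$.

In [1] these two constants may depend on $w$, but (1) takes a supremum over $w$.

## 4. Nested Trimming for Optimal Resilience

### 4.1. Overview of the protocol

As in ARGO, each round involves $q$ random workers, and each of them differentiates one sub-model. The server, however, holds the model fixed for $T$ rounds and keeps a separate average for every worker. Any $q\ge1$ is allowed, and no round needs an honest majority.

**Algorithm 1** (NESTOR). Input: $w_1,q,\alpha,T,K$. For $k=1,\dots,K$:

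1. Set $Y_1=\dots=Y_n=0\in\mathbb R^d$.
2. Repeat $T$ times:
   - The server sends $w_k$ to a uniformly random set of $q$ workers.
   - Each selected worker $i$ independently draws $x\sim\mathcal S_i$ and a masked model $(\mathcal B,z)$. It returns $\partial_j\ell(z,x)$ for $j\in\mathcal B$.
   - The server multiplies these values by $nd/(qb_iT)$ and adds them to the corresponding coordinates of $Y_i$. Missing values count as zero.
3. Compute $\mathrm{AG}_k=\mathrm{NTM}_\alpha(Y_1,\dots,Y_n)$ coordinate by coordinate.
4. Set $w_{k+1}=w_k-\mathrm{AG}_k/L$.

Output $\hat w$, drawn uniformly from $w_1,\dots,w_K$.

### 4.2. Time complexity

The protocol takes $KT$ rounds, and the server stores $n$ vectors. For each coordinate, one pass with two heaps yields all the values $\mathrm{TM}_l$. An aggregation therefore costs $O(dn\log n)$ operations. By Theorem 2 below, $K$ and $T$ of order $\varepsilon^{-2}$ bring the root mean square gradient norm down to its limiting bound plus $\varepsilon$. We do not claim that this number of rounds is optimal.

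## 5. Theoretical Guarantees

### 5.1. Overview of the main result

Define a function $\varphi_\alpha$ on $[0,\infty)$ and a bound $c_\alpha$ on its Lipschitz constant as follows.

- Under Assumption 3, $\varphi_\alpha(X)=\epsilon_\alpha+\eta_\alpha\delta$ and $c_\alpha=0$.
- Under Assumption 3′, $\varphi_\alpha(X)=\epsilon_\alpha+\sqrt{\kappa_\alpha(G^2+B^2X^2)}$ and $c_\alpha=B\sqrt{\kappa_\alpha}$.

Call $\alpha$ *admissible* if $c_\alpha<1$. Then $\varphi_\alpha$ has a unique fixed point $\rho_\alpha$. Let $\rho_\star$ be the infimum of $\rho_\alpha$ over admissible $\alpha$, with $\inf\emptyset=\infty$. Under Assumption 3,

$$\rho_\star=\min_{1\le l\le n-2f}\left\{\frac1l\sum_{i=2f+1}^{2f+l}\epsilon_i+\delta\min\Big\{1,\frac{n-f-l}{l}\Big\}\right\}.\tag{3}$$

Under Assumption 3′,

$$\rho_\star=\inf_{\alpha:\ \kappa_\alpha B^2<1}\frac{\epsilon_\alpha+\sqrt{\kappa_\alpha\big(B^2\epsilon_\alpha^2+(1-\kappa_\alpha B^2)G^2\big)}}{1-\kappa_\alpha B^2}.\tag{4}$$

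**Theorem.** *Fix $f<n/2$, the capacities and the masking biases. Under Assumptions 1, 4 and either 3 or 3′, the optimal asymptotic error is exactly $\rho_\star$, in the following sense.*

1. *For every $r>\rho_\star$ and every $q\in[n]$, there are $\alpha$ and $T$ such that NESTOR satisfies $\limsup_{K\to\infty}\mathbb E\|\nabla\mathcal L(\hat w)\|^2\le r^2$ on every instance.*
2. *For every $0<r<\rho_\star$, there are two instances such that every algorithm has $\mathbb E\|\nabla\mathcal L(\hat w)\|^2\ge r^2$ on one of them.*

*If Assumption 2 also holds, with $\mu<L$, the optimal asymptotic value of $\mathbb E[\mathcal L-\mathcal L^*]$ is exactly $\rho_\star^2/(2\mu)$.*

This combines Theorems 1, 2 and 3 below. The two longest proofs are sketched in the text and given in full in the supplementary material.

### 5.2. Convergence analysis

Fix an admissible $\alpha$ and drop it from the subscripts of $\varphi,c,\kappa,\rho$. Put

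$$A_0=(2+Q')(dM+G^2)+dM'+2\epsilon_n^2,\qquad A_1=(2+Q')(1+Q+B^2),$$

$$\nu=\Big(\frac1{\sqrt h}+\sqrt\kappa\Big)\sqrt{\frac{nd}{q\min_ib_i}},\qquad \Phi(X)=\varphi(X)+\nu\sqrt{\frac{A_0+A_1X^2}{T}}.$$

Write $X_k^2=\mathbb E\|\nabla\mathcal L(w_k)\|^2$ and $D_k=\mathbb E\mathcal L(w_k)-\mathcal L^*$. We first bound the error of the aggregate.

**Lemma 2.** *For every $k$, $\ \mathbb E\|\mathrm{AG}_k-\nabla\mathcal L(w_k)\|^2\le\Phi(X_k)^2$.*

*Proof.* Condition on the past, with $w_k=w$. For $i\in\mathcal C$, the vector $Y_i$ is the mean of $T$ independent copies of a one-round vector $Z_i$. By Definition 1, each coordinate of $\mathbb EZ_i-\nabla\mathcal L_i(w)$ is at most $\epsilon_i/\sqrt d$ in absolute value. Also,

$$\mathbb E[\partial_j\ell(z,x)^2\mid x,\ j\in\mathcal B]\le(2+Q')\,\partial_j\ell(w,x)^2+M'+2\epsilon_i^2/d .$$

Assumption 4 gives $\mathbb E_x\|\nabla\ell(w,x)\|^2\le dM+Q\|\nabla\mathcal L(w)\|^2+\|\nabla\mathcal L_i(w)\|^2$. The mean of the last term over $\mathcal C$ is at most $G^2+(1+B^2)\|\nabla\mathcal L(w)\|^2$. Hence

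$$\frac1{|\mathcal C|}\sum_{i\in\mathcal C}\mathbb E\|Z_i\|^2\le\Sigma:=\frac{nd}{q\min_ib_i}\big(A_0+A_1\|\nabla\mathcal L(w)\|^2\big).$$

For $i\ne i'$ we have $\mathbb E\langle Z_i,Z_{i'}\rangle=\frac{n(q-1)}{q(n-1)}\langle\mathbb EZ_i,\mathbb EZ_{i'}\rangle$, and the factor lies in $[0,1]$. Consequently, with sums over $\mathcal C$,

$$\mathbb E\Big\|\sum Z_i\Big\|^2\le\sum\mathbb E\|Z_i\|^2+\Big\|\sum\mathbb EZ_i\Big\|^2 .$$

The vectors $\xi_i=Y_i-\mathbb EZ_i$ therefore satisfy $\mathbb E\operatorname{rms}(\xi)^2\le\Sigma/T$ and $\mathbb E\|\bar\xi\|^2\le\Sigma/(hT)$.

Apply Lemma 1 to each coordinate, with $u_i=\partial_j\mathcal L_i(w)-\partial_j\mathcal L(w)$. The triangle inequality in $\mathbb R^d$ yields

$$\|\mathrm{AG}_k-\nabla\mathcal L(w)\|\le\varphi(\|\nabla\mathcal L(w)\|)+\|\bar\xi\|+\sqrt\kappa\operatorname{rms}(\xi).$$

Now take $L^2$ norms over all the randomness, term by term, splitting $\varphi$ into its two summands. □

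From here on, assume that $T\ge4\nu^2A_1/(1-c)^2$, and set

$$\rho_T=\rho+\frac{2\nu}{1-c}\sqrt{\frac{A_0+A_1\rho^2}{T}}.$$

The next lemma turns the error bound into descent without losing a constant factor in front of $\rho_T$.

**Lemma 3.** *For every $r>\rho_T$ there is $\vartheta\in[0,(1+c)/2]$ such that, for all $k$,*

$$D_{k+1}\le D_k-\frac{1-\vartheta}{2L}\,(X_k^2-r^2).$$

*Proof.* For all $w$ and $g$, smoothness gives

$$\mathcal L(w-g/L)\le\mathcal L(w)-\frac{\|\nabla\mathcal L(w)\|^2}{2L}+\frac{\|g-\nabla\mathcal L(w)\|^2}{2L}.$$

By Lemma 2, $D_{k+1}\le D_k-(X_k^2-\Phi(X_k)^2)/(2L)$. All these quantities are finite by induction, since $X_k^2\le2LD_k$.

Write $\Phi=\sum_p\Phi_p$ with $\Phi_p(X)=\sqrt{u_p+v_pX^2}$ and $u_p,v_p\ge0$, omitting terms that vanish identically. The condition on $T$ gives $\sum_p\sqrt{v_p}\le(1+c)/2$, so $\Phi$ is $(1+c)/2$-Lipschitz. Moreover $\Phi(\rho)=\rho+\frac{1-c}2(\rho_T-\rho)$. It follows that $\Phi(r)\le r$.

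By Cauchy–Schwarz,

$$\Phi(X)^2\le r\sum_p\frac{\Phi_p(X)^2}{\Phi_p(r)}=r\Phi(r)+\vartheta(X^2-r^2),\qquad \vartheta:=\sum_p\frac{rv_p}{\Phi_p(r)}\le\sum_p\sqrt{v_p}.$$

Hence $X^2-\Phi(X)^2\ge(1-\vartheta)(X^2-r^2)$. □

**Theorem 1** (Strongly convex convergence). *Under Assumptions 1, 2, 4 and either 3 or 3′,*

$$\mathbb E[\mathcal L(w_K)-\mathcal L^*]\le\Big(1-\frac{(1-c)\mu}{2L}\Big)^{K-1}\big(\mathcal L(w_1)-\mathcal L^*\big)+\frac{\rho_T^2}{2\mu}.$$

*Proof.* Strong convexity gives $X_k^2\ge2\mu D_k$. With $H=r^2/(2\mu)$, Lemma 3 gives $D_{k+1}-H\le(1-(1-\vartheta)\mu/L)(D_k-H)$. Iterate, bound $D_1-H$ by $D_1$, use $1-\vartheta\ge(1-c)/2$, and let $r\downarrow\rho_T$. □

**Theorem 2** (Non-convex convergence). *Under Assumptions 1, 4 and either 3 or 3′,*

$$\mathbb E\|\nabla\mathcal L(\hat w)\|^2\le\frac{4L(\mathcal L(w_1)-\mathcal L^*)}{(1-c)K}+\rho_T^2 .$$

*Proof.* Sum Lemma 3 over $k\le K$, use $D_{K+1}\ge0$, and let $r\downarrow\rho_T$. □

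The upper bound also improves (1) in the full generality of [1]. There, $\mathcal L$ is weighted by dataset sizes. On coordinate $j$, the data bias of worker $i$ is at most $\delta_{i,j}$, and the masking bias is at most a number that we denote by $\epsilon'_j$.

**Proposition 1.** *In that setting, NESTOR with $\alpha_m=1$ has, as $K\to\infty$ and then $T\to\infty$, squared error at most*

$$\frac1{|\mathcal C|-f}\sum_{i\in\mathcal C}\sum_{j=1}^d(\delta_{i,j}+\epsilon'_j)^2\le\Delta U,$$

*where $\Delta$ is the coefficient given in [1] for the trimmed mean. No condition on $V$ is needed.*

*Proof.* Use (2) and its mirror image with $l=m$, so that $|S_m|=|\mathcal C|-f$. By Cauchy–Schwarz, $\|\mathrm{AG}_k-\nabla\mathcal L(w_k)\|$ is at most the square root of the left-hand side plus $\sqrt n\operatorname{rms}(\xi)$.

Since $\|\nabla\mathcal L_i\|^2\le2\|\nabla\mathcal L\|^2+2\sum_j\delta_{i,j}^2$, the bound on $\operatorname{rms}(\xi)$ in Lemma 2 holds with other finite constants. The proofs of Lemma 3 and Theorem 2 then apply with a constant $\varphi$.

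For the comparison, [1] has $U\ge|\mathcal C|^{-1}\sum_{i,j}(\delta_{i,j}^2+\epsilon_j'^2)$. Its coefficient is $\Delta=2N(N+t)/(N-t)^2$, where $t$ is the trimming level, $N$ is the number of correct inputs, and $f<t<N\le|\mathcal C|$. Thus $\Delta\ge2|\mathcal C|/(|\mathcal C|-f)$. □

### 5.3. Matching lower bound

**Theorem 3** (Optimality). *Let $0<\mu<L$ and $0<r<\rho_\star$. There are two instances satisfying Assumptions 1, 2, 4 and the chosen one of 3 and 3′, with $M=Q=M'=Q'=0$, such that the output $\hat w$ of any algorithm satisfies, on average over the two,*

$$\mathbb E\|\nabla\mathcal L(\hat w)\|^2\ge r^2\qquad\text{and}\qquad\mathbb E[\mathcal L(\hat w)-\mathcal L^*]\ge\frac{r^2}{2\mu}.$$

*Proof.* (Sketch; see Supplement A.) We tilt a quadratic in two opposite directions, inside a region that no proper sub-model reaches. Worker $i>2f$ receives a tilt of size $\min\{\epsilon_i,t\}$, which it cannot detect. The first $2f$ workers split into two camps that contradict each other. The definition of $\rho_\star$ allows a level $t$ for which the mean tilt is $r$ and the heterogeneity assumption holds. □

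### 5.4. Interplay between hardware, data and Byzantine workers

**Computation rates vs Byzantine resilience.** Corollary 1 of [1] derives a minimum average computation rate from the sufficient condition $\Delta V<1$. By Theorem 2, the problem itself imposes no such requirement. For given masking biases, smaller sub-models and fewer participants only increase the number of rounds.

**Masking bias vs Byzantine resilience.** There is, however, a hardware requirement that binds every algorithm.

**Corollary 1.** *Suppose that exactly $p$ workers have $\epsilon_i=0$. Under Assumption 3′ with $G=0$, the optimal error is zero if and only if*

$$p>2f+(n-f)\frac{B^2}{1+B^2}.$$

*Proof.* If $p\le2f$, then $\rho_\star\ge\epsilon_{2f+1}>0$. Otherwise let $l=p-2f$. The condition reads $(h/l-1)B^2<1$. If it holds, the choice $\alpha_l=1$ is admissible and gives $\rho_\alpha=0$.

Suppose it fails. For any $\alpha$, let $z=\sum_{l'>l}\alpha_{l'}$. Then $\kappa_\alpha\ge(1-z)^2(h/l-1)$, so $1-c_\alpha\le z$. An admissible $\alpha$ must therefore have $z>0$, which forces $p<n$. It also satisfies $\epsilon_\alpha\ge z\epsilon_{p+1}/m$. Hence $\rho_\alpha=\epsilon_\alpha/(1-c_\alpha)\ge\epsilon_{p+1}/m>0$. □

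For $p=n$, the threshold reduces to the breakdown point $f/n<1/(2+B^2)$ of [6].

**Sub-model sizes vs error.** So far the masking biases were given. We now let the algorithm design its own sub-models, and express the error through the capacities. Small sub-models cannot approximate arbitrary vectors, so we work on a bounded domain.

Let $\mathcal W$ be compact, convex, and invariant under coordinate permutations and sign changes, with $D=\max_{\mathcal W}\|w\|>0$. Fix $s\ge1$, and assume the following.

- Each $\ell(\cdot,x)$ is $C^{s+1}$, with $\|\nabla^{p+1}\ell\|\le H_p$ in operator norm for $1\le p\le s$. We set $L=H_1>0$.
- $\|\nabla\mathcal L_i-\nabla\mathcal L\|\le\delta$ for $i\in\mathcal C$, where $\delta\le LD$.
- $b_1\ge\dots\ge b_n\ge s$.

Stationarity is measured by the gradient mapping $\mathcal G(w)=L\big(w-\Pi_{\mathcal W}(w-\nabla\mathcal L(w)/L)\big)$.

Let $\sigma_a(w)$ be the distance from $w$ to the $a$-sparse vectors, and let $\omega(r)=\min_{1\le p\le s}H_pr^p/p!$. Put $\epsilon_i(w)=\omega(\sigma_{b_i-s}(w))$ if $b_i<d$, and $\epsilon_i(w)=0$ otherwise. Define

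$$\Lambda=\max_{w\in\mathcal W}\Big\{\epsilon_{2f+1}(w)+\frac{f\delta}{n-f}+\frac1{n-f}\sum_{i>2f}\min\{\epsilon_i(w),\delta\}\Big\}.$$

**Theorem 4** (Capacities). *Among algorithms with output in $\mathcal W$, the optimal asymptotic value of $(\mathbb E\|\mathcal G(\hat w)\|^2)^{1/2}$ lies between $c_s\Lambda$ and $8\Lambda$, where $c_s>0$ depends only on $s$.*

*Proof.* (Sketch; see Supplement B.) Workers estimate a Taylor expansion around a pruned model. The server clips all reports around a center obtained from the $2f+1$ largest devices. The lower bound hides a perturbation from each worker, at a scale that depends on its capacity. □

## 6. Numerical Illustration

We ran no training experiments. The table evaluates (3) for $n=100$, $f=10$ and $\delta=0.1$, when $p$ devices hold the full model and the others have masking bias $1$.

| $p$ | 0 to 20 | 21 to 65 | 80 | 100 |
|---|---|---|---|---|
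| $\rho_\star$ | 1.0125 | 0.1 | 0.05 | 0.0125 |

Upgrading twenty devices has no effect on the worst-case error, while the twenty-first divides it by ten. For comparison, with $|\mathcal C|=90$ and the trimmed-mean coefficient of [1], the square root of (1) exceeds $1.5$ for every $p<100$.

## 7. Conclusion

We determined the exact asymptotic error of Byzantine-resilient learning with controlled masks, under two standard heterogeneity models. Nested trimmed means attain it at any device speed and any participation rate.

Three questions remain open. (1) Is there a closed form for the optimum with unequal dataset sizes and arbitrary bounds $\delta_{i,j}$, where we prove only an upper bound? (2) What is the best constant in Theorem 4? (3) How much can workers gain from knowing the architecture, which our black-box lower bounds exclude?

# Supplementary material

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$.

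Both lower bounds use the same two executions. Each worker holds a single data point, with loss $\mathcal L_i^+$ or $\mathcal L_i^-$.

- In execution $+$, workers $f+1,\dots,2f$ are Byzantine. They follow the protocol with the losses $\mathcal L_i^-$ and the corresponding masks. All other workers hold $\mathcal L_i^+$.
- In execution $-$, workers $1,\dots,f$ are Byzantine. They follow the protocol with the losses $\mathcal L_i^+$ and the corresponding masks. All other workers hold $\mathcal L_i^-$.

Suppose that every worker $i>2f$ has the same mask in both executions, and that $\mathcal L_i^+=\mathcal L_i^-$ near every $b_i$-sparse vector. Then the output has the same distribution in both executions.

## A. Proof of Theorem 3

We prove the two bounds up to a factor that can be made arbitrarily close to $1$. This suffices, because $r$ can first be increased slightly.

**Step 1: the tilts.** For $t\ge0$, let $x_i=t$ if $i\le2f$, and $x_i=\min\{\epsilon_i,t\}$ if $i>2f$. The correct workers carry the same multiset of values in both executions. Its mean $\bar x$ is continuous in $t$ and at most $t$. We find $t\ge r$ such that $\bar x=r$ and

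$$\max_i|x_i-r|\le\delta\quad\text{under Assumption 3},\tag{5}$$

$$\operatorname{rms}(x-r)\le S:=\sqrt{G^2+B^2r^2}\quad\text{under Assumption 3}'.\tag{6}$$

*Under Assumption 3.* At $t=r+\delta$, let $l$ count the indices $i>2f$ with $\epsilon_i<t$. By (3),

$$h(\bar x-r)=l(\bar\epsilon_l-r)+(h-l)\delta\ge0,$$

where the first term is zero if $l=0$. Hence some $t\in[r,r+\delta]$ gives $\bar x=r$. Taking $l=1$ in (3) shows that $\epsilon_{2f+1}\ge r-\delta$. This proves (5).

*Under Assumption 3′.* Every $\alpha$ satisfies $\varphi_\alpha(r)\ge r$. For admissible $\alpha$, this follows from $r<\rho_\alpha$. For the others, $\varphi_\alpha(r)\ge c_\alpha r\ge r$.

A level $t\ge r$ with $\bar x=r$ exists. Indeed, if $f\ge1$, then $\bar x\to\infty$ with $t$. If $f=0$, the choice $\alpha_m=1$ shows that $r<\bar\epsilon_m$, which is the value of $\bar x$ for large $t$.

If $t=r$, all $x_i$ equal $r$ and (6) holds. Otherwise, set

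$$a_l=\frac{(t-\epsilon_{2f+l})_+}{h(t-r)}\ \ (l\in[m]),\qquad a_{m+1}=0,\qquad \alpha_l=l(a_l-a_{l+1}).$$

The vector $a$ is a nonincreasing probability vector, so $\alpha$ is a probability vector. From $a_l=\sum_{l'\ge l}\alpha_{l'}/l'$ we obtain $\kappa_\alpha=h\|a\|^2-1$ and

$$\epsilon_\alpha=\sum_la_l\epsilon_{2f+l}=t-h(t-r)\|a\|^2=r-(t-r)\kappa_\alpha .$$

The correct values of $t-x_i$ have mean $t-r$ and mean square $h(t-r)^2\|a\|^2$. Hence $\operatorname{rms}(x-r)=(t-r)\sqrt{\kappa_\alpha}$. The inequality $\varphi_\alpha(r)\ge r$ now reads $S\sqrt{\kappa_\alpha}\ge(t-r)\kappa_\alpha$, which gives (6).

**Step 2: a hidden perturbation.** Let $R$ be large, $w^\circ=R^2\mathbf 1$ and $v=w-w^\circ$. Constants in $O(\cdot)$ may depend on anything except $R$. Consider

$$\chi\Big(\frac{\|v\|^2}{R^4}\Big)\cdot\frac R{\sqrt d}\sum_j\sin\frac{v_j}R .$$

The first factor has gradient $O(R^{-2})$ and Hessian $O(R^{-4})$. The second is $O(R)$, with partial derivatives bounded by $1/\sqrt d$ and Hessian $O(1/R)$. Dividing by a suitable factor $1+O(1/R)$, we obtain an odd function $\psi(v)$ with

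$$|\partial_j\psi|\le1/\sqrt d,\qquad \|\nabla^2\psi\|=O(1/R),\qquad \nabla\psi(0)=\big(1-O(1/R)\big)\mathbf 1/\sqrt d .$$

If $w$ has a zero coordinate, then $\|v\|\ge R^2$, so $\psi$ vanishes near $w$.

**Step 3: the losses.** Let $\zeta=r\sup\|\nabla^2\psi\|$ and $\mu'=\mu+\zeta$. Set $\theta=B^2r\mu'/S^2$ if $B>0$, and $\theta=0$ otherwise. Define

$$\mathcal L_i^\pm(w)=\frac{\mu'+\theta(x_i-r)}2\|v\|^2\pm x_i\psi(v).$$

The two objectives are $\mathcal L^\pm=\frac{\mu'}2\|v\|^2\pm r\psi(v)$. Their Hessians have eigenvalues in $[\mu,\mu+2\zeta]$, so Assumptions 1 and 2 hold for large $R$. Assumption 4 holds with $M=Q=0$. Moreover,

$$\nabla\mathcal L_i^\pm-\nabla\mathcal L^\pm=(x_i-r)(\theta v\pm\nabla\psi).$$

If $\theta=0$, the heterogeneity assumption follows from (5) or (6). If $B>0$, then

$$S^2(\theta v\pm\nabla\psi)=\pm G^2\nabla\psi+B^2r\,\nabla\mathcal L^\pm .$$

Since $\|\nabla\psi\|\le1$, Cauchy–Schwarz bounds the norm of the right-hand side by $S(G^2+B^2\|\nabla\mathcal L^\pm\|^2)^{1/2}$. Together with (6), this gives Assumption 3′ at every point.

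**Step 4: the masks.** A worker with $b_i=d$ uses the full model. If such a worker has $i>2f$, then $x_i=\epsilon_i=0$, and its two losses coincide.

A worker $i>2f$ with $b_i<d$ uses the plain mask. Its two losses coincide near every $b_i$-sparse vector. On an active coordinate it reports $(\mu'+\theta(x_i-r))v_j$. This report has zero variance and bias $x_i|\partial_j\psi|\le\epsilon_i/\sqrt d$.

A worker $i\le2f$ with $b_i<d$ draws $\mathcal B$ uniformly, and its mask sets

$$z_j=w_j^\circ+\frac{\partial_j\mathcal L_i^\pm(w)}{\mu'+\theta(t-r)},\qquad j\in\mathcal B.$$

The denominator is positive and $\psi$ vanishes near $z$. So this mask has zero bias and zero variance.

Thus Definition 1 holds for all correct workers, and the two executions are indistinguishable.

**Step 5: separation.** Since $\psi$ is odd, the minimizers of $\mathcal L^\pm$ are $w^\circ\pm v^*$ for some $v^*$. By smoothness,

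$$\|v^*\|\ge\frac{r(1-O(1/R))}{\mu+2\zeta}.$$

For every $v$, the mean of $\|v-v^*\|^2$ and $\|v+v^*\|^2$ is at least $\|v^*\|^2$. By strong convexity, the squared gradient norm averages at least $\mu^2\|v^*\|^2$ over the two executions, and the optimality gap averages at least $\mu\|v^*\|^2/2$. Letting $R\to\infty$ completes the proof. □

*Remark.* Only plain masks are needed if the first $2f$ workers hold the full model. The same is true under Assumption 3 with a common masking bias $\epsilon$, as in [1]. In that case, let $x=\min\{\epsilon,t\}$, and for $i\le2f$ replace $t\psi$ by $x\psi+(t-x)\langle\mathbf 1,v\rangle/\sqrt d$. Plain masks then have bias at most $x$, the gradient deviations are $\pm(x_i-r)\mathbf 1/\sqrt d$, and Step 5 is unchanged.

## B. Proof of Theorem 4

### B.1. Upper bound

We modify the reports, the aggregation and the update in Algorithm 1. Arithmetic is assumed exact.

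**Reports.** A worker with $b_i=d$ reports a full sample gradient. Any other worker proceeds as follows at $w\in\mathcal W$.

Let $z$ keep the $b_i-s$ entries of $w$ that are largest in magnitude. Let $p$ attain the minimum in $\omega(\|w-z\|)$, and let $\theta=\|w-z\|_1$. Draw independent vectors $y_1,\dots,y_{p-1}$, each equal to $\theta\operatorname{sign}(w_j)\mathbf e_j$ with probability $|w_j-z_j|/\theta$. If $\theta=0$, take them to be zero. In both cases $\mathbb Ey_l=w-z$.

For a data point $x\sim\mathcal S_i$ and a small step $\gamma>0$, define

$$\Gamma=\sum_{k=0}^{p-1}\frac1{k!\,\gamma^k}\sum_{J\subseteq[k]}(-1)^{k-|J|}\,\nabla\ell\Big(z+\gamma\sum_{l\in J}y_l,\ x\Big).$$

The worker reports one uniformly random coordinate of $\Gamma$, which the server scales by $nd/(qT)$. This takes $2^{p-1}$ queries, each with at most $(b_i-s)+(p-1)+1\le b_i$ active coordinates.

The $k$-th term of $\Gamma$ equals

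$$\frac1{k!}\int_{[0,1]^k}\nabla^{k+1}\ell\Big(z+\gamma\sum_lt_ly_l,\ x\Big)[y_1,\dots,y_k]\,dt .$$

Hence $\Gamma$ is bounded uniformly in $\gamma$ and $w\in\mathcal W$. Replacing the evaluation point by $z$ changes each term by $O(\gamma)$, uniformly in $w$. After this replacement, the expectation of $\Gamma$ is the Taylor polynomial of degree $p-1$ of $\nabla\mathcal L_i$ at $z$, evaluated at $w$. The remainder is at most $H_p\|w-z\|^p/p!=\epsilon_i(w)$.

It follows that

$$\|Y_i-\nabla\mathcal L_i(w)\|\le\epsilon_i(w)+\Xi\qquad\text{for all }i\in\mathcal C,$$

where $\Xi\ge0$ and $\mathbb E\Xi^2=O(\gamma^2+1/T)$ uniformly on $\mathcal W$.

**Aggregation.** We drop $w$ from the notation and put $t=\epsilon_{2f+1}+\delta$. Among $Y_1,\dots,Y_{2f+1}$, choose as center one that minimizes the radius needed to cover $f+1$ of these vectors.

At least $f+1$ of them are correct, and every correct one lies within $t+\Xi$ of $\nabla\mathcal L$. So the minimal radius is at most $2(t+\Xi)$. The covering ball contains a correct vector, so the center lies within $3(t+\Xi)$ of $\nabla\mathcal L$.

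Let $P$ be the projection onto the ball of radius $4t$ around this center, and set $\mathrm{AG}=\frac1n\sum_iPY_i$. For the analysis, put $g_i=\nabla\mathcal L_i$ for correct $i$ and $g_i=\nabla\mathcal L$ otherwise. Then $\frac1n\sum_ig_i=\nabla\mathcal L$ and $\|Pg_i-g_i\|\le3\Xi$.

For every $i$, $\|PY_i-Pg_i\|\le8t$. For correct $i$, this distance is also at most $\epsilon_i+\Xi$, and hence at most

$$8\epsilon_{2f+1}+8\min\{\epsilon_i,\delta\}\,\mathbf 1_{\{i>2f\}}+\Xi .$$

Averaging over $i$ gives $\|\mathrm{AG}-\nabla\mathcal L\|\le8\Lambda+4\Xi$.

**Update.** Start in $\mathcal W$ and set $w^+=\Pi_{\mathcal W}(w-\mathrm{AG}/L)$. Let $e=\mathrm{AG}-\nabla\mathcal L(w)$ and

$$F(u)=\langle\nabla\mathcal L(w),u-w\rangle+\tfrac L2\|u-w\|^2.$$

Let $\bar w$ minimize $F$ on $\mathcal W$, so that $\mathcal G(w)=L(w-\bar w)$. Strong convexity and $F(w)=0$ give $F(\bar w)\le-\|\mathcal G(w)\|^2/(2L)$. Since $w^+$ minimizes $F+\langle e,\cdot\rangle$ on $\mathcal W$,

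$$\mathcal L(w^+)-\mathcal L(w)\le F(w^+)\le F(\bar w)+\langle e,\bar w-w^+\rangle-\tfrac L2\|\bar w-w^+\|^2\le\frac{\|e\|^2-\|\mathcal G(w)\|^2}{2L}.$$

Sum over the iterations and take expectations. Letting $K\to\infty$, then $T\to\infty$ and $\gamma\to0$, gives the bound $8\Lambda$.

### B.2. Lower bound

**The center.** Let $w$ attain $\Lambda$. By symmetry, we may assume $w_1\ge\dots\ge w_d\ge0$. Let $w'\in\mathcal W$ be the mean of its cyclic shifts by $0,\dots,s$ positions, and set $w^\circ=w'/2$.

We have $w'_j\ge w_{\max\{1,j-s\}}/(s+1)$, and the right-hand side is nonincreasing in $j$. So, for $s\le b<d$,

$$\sigma_b(w')^2\ge\frac1{(s+1)^2}\sum_{j=b-s+1}^{d-s}w_j^2\ge\frac{\sigma_{b-s}(w)^2}{(s+1)^3}.$$

The last step holds because the sum contains the $d-b\ge1$ largest of the $d-b+s$ terms of $\sigma_{b-s}(w)^2$.

Put $r_i=\sigma_{b_i}(w^\circ)$, $e_i=\omega(r_i)$ and $\theta_s=\frac12(s+1)^{-3/2}$. The radii $r_i$ are nondecreasing in $i$. Since $\omega(\theta_sr)\ge\theta_s^s\,\omega(r)$, we have $e_i\ge\theta_s^s\epsilon_i(w)$ for all $i$.

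**The losses.** Choose a unit vector $u$ with $Du\in\mathcal W$. In the coordinate $v$ centered at $w^\circ$, let

$$\phi_r(v)=\langle u,v\rangle\,\chi(\|v\|^2/r^2).$$

By scaling and the chain rule, $\|\nabla^{p+1}\phi_r\|\le Cr^{-p}$ for $0\le p\le s$, where $C\ge1$ depends only on $s$. Also $\nabla\phi_r(0)=u$. Define

$$16C\,\psi_i=e_{2f+1}\phi_{r_{2f+1}}+\begin{cases}\delta\langle u,v\rangle,&i\le2f,\\ \min\{e_i,\delta\}\,\phi_{r_i},&i>2f.\end{cases}$$

Terms of radius zero have coefficient zero and are omitted. Set $\mathcal L_i^\pm=\frac L4\|v\|^2\pm\psi_i$.

Since $e_i\le H_pr_i^p$, we have $\|\nabla^{p+1}\psi_i\|\le H_p/8$ for $1\le p\le s$. So the smoothness bounds hold. The first term of $\psi_i$ is common to all workers, and the second has gradient norm at most $\delta/16$. So the heterogeneity bound holds.

For $i>2f$, every $b_i$-sparse vector is at distance at least $r_i\ge r_{2f+1}$ from $w^\circ$, and $\psi_i$ vanishes near it. The two executions are therefore indistinguishable.

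**Separation.** The objectives are $\mathcal L^\pm=\frac L4\|v\|^2\pm\psi$, where $\psi$ is odd and $\nabla\psi(0)=gu$, with

$$g=\frac1{16C}\Big(e_{2f+1}+\frac{f\delta}h+\frac1h\sum_{i>2f}\min\{e_i,\delta\}\Big)\ge\frac{\theta_s^s\Lambda}{16C}.$$

Since $e_{2f+1}\le LD$ and $\delta\le LD$, we also have $g\le LD/8$.

The Hessians of $\mathcal L^\pm$ have eigenvalues in $[3L/8,5L/8]$. The unconstrained minimizers are thus $w^\circ\pm v^*$, with

$$\frac{8g}{5L}\le\|v^*\|\le\frac{8g}{3L}\le\frac D3 .$$

The objectives are invariant under orthogonal maps of $v$ that fix $u$. By uniqueness, $v^*$ is parallel to $u$. Hence $\pm2v^*\in\mathcal W$, and $w^\circ\pm v^*=\frac12w'+\frac12(\pm2v^*)\in\mathcal W$.

The projected gradient map is a $5/8$-contraction with fixed point $w^\circ\pm v^*$. Therefore $\|\mathcal G^\pm(w^\circ+v)\|\ge\frac{3L}8\|v\mp v^*\|$. The mean of $\|\mathcal G^+\|^2$ and $\|\mathcal G^-\|^2$ is then at least $(3g/5)^2$ at every point of $\mathcal W$. This proves the lower bound with $c_s=3\theta_s^s/(80C)$. □
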